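\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,enumitem}
\DeclareMathOperator{\C}{C}
\DeclareMathOperator{\K}{K}
\DeclareMathOperator{\DC}{D}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Play}{\textnormal{\textsc{play}}}

\title{In the limit of many speakers, the worst-case overhead of online
  Kolmogorov complexity is $\log(1+1/\sqrt2)$ per bit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The overhead of online complexity with many speakers}
\institute{}
\begin{document}
\maketitle

\begin{abstract}
  Suppose that $k$ speakers produce the bits of an $n$-bit string $x$ in cyclic order, each using a program that reads the earlier bits.
  The minimal total length of the programs is the {\em dialogue complexity} $\DC_k(x)$.
  Without resource bounds, it can exceed the Kolmogorov complexity $\C(x)$ by a linear term, whose optimal coefficient is unknown.
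  We determine this coefficient in the limit of large~$k$: it equals $\log (1+1/\sqrt 2) \approx 0.7716$.
  More generally, for each rational $\theta>0$ we find the least $\gamma$ such that $\DC_k(x) \le \theta \C(x) + \gamma n + O(\log n)$ holds for every fixed~$k$.
  The same constants give the optimal loss of binary predictors whose conditional probabilities are lower semicomputable.
  For 2 speakers, we raise the lower bound on the coefficient from $0.292$ to $\log(\sqrt 5-1) \approx 0.306$.
  The exact value for a fixed $k \ge 2$ remains open.
\end{abstract}

\section{Introduction}

Let $\C(x)$ be the length of a shortest program for a string~$x$.
By the Kolmogorov--Levin theorem, describing a pair in two steps costs only logarithmically more than describing it at once.
Online complexity, introduced by Chernov, Shen, Vereshchagin and Vovk~\cite{CSVV}, concerns descriptions in many steps.

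Let $k$ speakers produce the bits of $x$ in cyclic order.
Each speaker has a program that reads the earlier bits and outputs the next one.
The {\em dialogue complexity} $\DC_k(x)$ is the minimal total length of these programs.
Thus $\DC_2$ is the sum of the odd and the even complexity.
Together the programs describe $x$, so $\DC_k(x) \ge \C(x) - O(\log |x|)$.
How much is lost by dividing the description among the speakers?

For Shannon entropy, nothing is lost.
Bauwens and Marchenko~\cite{BM} proved that with 2 speakers and a space bound $s$, the loss is $O(\log (s|x|))$, if the speakers get $O(|x|)$ extra space.
Without resource bounds, the loss can be linear. This is a quantitative form of Muchnik's paradox~\cite{Muchnik}. Let
\[
  \beta_k = \limsup_{|x| \to \infty} \frac{\DC_k(x) - \C(x)}{|x|}.
\]

\begin{theorem}[\cite{Bauwens}]\label{th:old}
  $\frac 12 \log \frac 32 \le \beta_2 < \frac 12$.
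\end{theorem}

The value of $\beta_2$ is left open in that paper.\footnote{
  The constant $\log \frac 43$ quoted in~\cite{BM} comes from theorem 2 of~\cite{Bauwens}, where it is the loss per {\em pair} of bits.
  The lower bound in theorem~\ref{th:old} is the stronger one.
}
It also shows that for every $k$, each speaker may need almost $\C(x)$ bits.
On the other hand, $\beta_k \le 1-1/k$, since one speaker can store a program for $x$ and the others can store their bits.
This leaves the possibility that $\beta_k$ tends to~1.

We compute the limit of $\beta_k$, and also the optimal coefficient when $\C(x)$ has any other rational weight~$\theta > 0$.
Let $\mu(\theta)$ be the median of the distribution on $[0,1]$ whose density is proportional to $s^{1/\theta-1}(1-s)^{1/\theta}$, and let
\[
  \gamma(\theta) = \log \frac 1 {\mu(\theta)} - \theta.
\]
For example, $\mu(1) = 1-1/\sqrt 2$ and $\gamma(1) = \log (1+1/\sqrt 2)$.

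\begin{theorem}\label{th:main}
  For each rational $\theta>0$ there is a constant $c$ such that the following holds for all $k \ge 2$.
  The constants in $O(\log n)$ depend on $\theta$ and~$k$.
  \begin{enumerate}[label=(\alph*)]
    \item All $n$-bit $x$ satisfy $\DC_k(x) \le \theta \C(x) + \gamma(\theta)\, n + O(\log n)$.
    \item For each $n$, some $n$-bit $x$ satisfies
      \[
        \DC_k(x) \ge \theta \C(x) + \Big(\gamma(\theta) - \frac{c \log k} k\Big) n - O(\log n).
      \]
  \end{enumerate}
  In particular, $\lim_k \beta_k = \sup_k \beta_k = \log (1+1/\sqrt 2)$.
\end{theorem}

These constants also have a meaning in sequence prediction.
Solomonoff's a priori probability is enumerable (lower semicomputable), but its predictions for the next bit are ratios, and these are not enumerable~\cite{LeikeHutter}.
Sterkenburg~\cite{Sterkenburg} uses Putnam's diagonal argument to show that a universal method cannot have enumerable predictions.
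We determine the cost of requiring them.

A {\em predictor} assigns numbers $q(b|y) \ge 0$ to bits $b$ and strings $y$, such that $q(0|y) + q(1|y) \le 1$.
Let $q(x)$ be the product of the predictions $q(x_i|x_1 \cdots x_{i-1})$. The {\em loss} on $x$ is $\log (1/q(x))$.
The predictor is {\em enumerable} if $(b,y) \mapsto q(b|y)$ is enumerable.
Let $\K$ denote prefix complexity.

\begin{theorem}\label{th:predict}
  Let $\theta>0$ be rational.
  \begin{enumerate}[label=(\alph*)]
    \item Some enumerable predictor has loss at most $\theta \K(x) + \gamma(\theta) |x| + 2\theta$ on all~$x$.
    \item There is a sequence $\omega$ such that every enumerable predictor has loss at least $\theta \K(\omega_{\le n}) + \gamma(\theta) n - o(n)$ on its prefixes $\omega_{\le n}$.
  \end{enumerate}
\end{theorem}

The constant predictor $\frac 12$ has loss 1 per bit.
Letting $\theta$ tend to 0, we find how compressible a sequence must be to guarantee a better rate.

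\begin{corollary}\label{cor:threshold}
  Let $\delta = 1 - \frac 12 \log e \approx 0.2787$.
  If $\liminf \K(\omega_{\le n})/n < \delta$, then some enumerable predictor satisfies $\liminf \frac 1n \log (1/q(\omega_{\le n})) < 1$.
  There is a sequence with $\lim \K(\omega_{\le n})/n = \delta$ for which no enumerable predictor does so.
\end{corollary}

Barmpalias and Liu~\cite{BLaspects} ask for a similar threshold for enumerable strategies that bet only on odd or only on even bits, and place it between $1/2$ and $\log \sqrt 3$.
Qualitative limitations of strategies with enumerable betting ratios are proven in~\cite{BLirreducible}.

Theorem~\ref{th:main} does not determine $\beta_k$ for any fixed $k$, and for $k \le 4$ the bound $1-1/k$ is smaller than~$\gamma(1)$.
For $k=2$, a separate argument improves the lower bound $0.292$ of theorem~\ref{th:old} to about $0.306$.

\begin{theorem}\label{th:two}
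  For each $n$, some $n$-bit $x$ satisfies
  \[
    \DC_2(x) \ge \C(x) + n \log (\sqrt 5 - 1) - O(\log n).
  \]
\end{theorem}

\noindent
{\em Proof structure.}
In~\cite{BM}, additivity is obtained by dividing the conditional probabilities of a computable semimeasure among the speakers.
We divide those of an enumerable predictor, which is constructed in section~\ref{sec:upper}. This gives both upper bounds.
In section~\ref{sec:random}, we construct a random enumeration of strings on which no predictor with increasing values achieves a better rate.
In section~\ref{sec:main}, we show that on suitably nested copies of this enumeration, $k$ speakers gain only $O(\log k)$ per $k$ bits over a predictor.
The last two sections treat infinite sequences and 2 speakers.

\section{Definitions}\label{sec:def}

We refer to~\cite{SUV} for standard facts about $\C$ and $\K$. Recall that they differ by $O(\log |x|)$.
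The binary and natural logarithms are $\log$ and $\ln$.
The empty string is $\Lambda$, prefixes are written as $x_{<i}$ and $x_{\le i}$, and $\bar b = 1-b$.
Fix an optimal machine~$U$.

\begin{definition}
  Fix $k$. Position $i$ belongs to the speaker $j \in \{1, \ldots, k\}$ with $i \equiv j \pmod k$. Let
  \[
    \C_j(x) = \min \big\{|p| : U(p,x_{<i}) = x_i \textnormal{ for all positions $i \le |x|$ of speaker $j$}\big\}
  \]
  and $\DC_k(x) = \C_1(x) + \cdots + \C_k(x)$.

  A {\em $j$-semimeasure} is a function $Q$ from strings to $[0,1]$ such that
  \begin{align*}
    Q(y0) + Q(y1) &\le Q(y) && \textnormal{if position $|y|+1$ belongs to $j$,}\\
    Q(y0) = Q(y1) &= Q(y) && \textnormal{otherwise.}
  \end{align*}
\end{definition}

\noindent
{\em Remark.} In~\cite{BM}, a program reads only the bits of the other speaker.
This changes the complexities by $O(1)$, since it can recompute its own bits.

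\medskip
We use the online coding theorem. It is proven for arbitrary side information between the predicted bits, so it applies to each~$k$.

\begin{proposition}[\cite{CSVV}]\label{prop:coding}
  Among the enumerable $j$-semimeasures there is one, $M_j$, that is maximal up to a constant factor.
  It satisfies $\C_j(x) = \log (1/M_j(x)) + O(\log |x|)$.
\end{proposition}

Let $q$ be an enumerable predictor.
The product of $q(x_i|x_{<i})$ over the positions of speaker $j$ is an enumerable $j$-semimeasure. Hence,
\begin{equation}\label{eq:split}
  \DC_k(x) \le \log \frac 1 {q(x)} + O(\log |x|).
\end{equation}

The upper and the lower bound use the same auxiliary functions.
Fix a rational $\theta>0$. Write $\alpha = 1/\theta$, $\mu = \mu(\theta)$ and $Z = 2^{\gamma(\theta)} = 2^{-\theta}/\mu$. Let
\[
  G(s) = s^\alpha (1-s)^\alpha, \qquad f(s) = \alpha \int_\mu^s \frac{G(t)} t \, dt.
\]
Let $T$ be the triangle of all pairs $r = (r_0,r_1)$ with $r_0,r_1 \ge \mu$ and $r_0 + r_1 \le 1$. Let
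\[
  \Delta(r) = f(1-r_0) + f(1-r_1).
\]
The partial derivative with respect to $r_b$ is denoted by $\partial_b$.

\begin{lemma}\label{lem:functions}
  We have $f(s) + f(1-s) = G(s)$ and $\mu < \frac 12$. For $r \in T$ and each bit~$b$:
  \begin{enumerate}[label=(\roman*)]
    \item $\partial_b \Delta(r) = -\alpha G(r_b)/(1-r_b)$,
    \item $\Delta(r) - G(r_b) = f(1-r_{\bar b}) - f(r_b) \ge 0$, with equality if $r_0+r_1 = 1$,
    \item $\Delta(r) \le G(r_0) + G(r_1)$, with equality if $r = (\mu,\mu)$.
  \end{enumerate}
\end{lemma}

\begin{proof}
  The functions $f(s) + f(1-s)$ and $G(s)$ have the same derivative.
  Both vanish at $s=0$, because $\mu$ is the median. Hence they are equal.
  This gives $f(\frac 12) > 0$, and so $\mu < \frac 12$.
  Item (i) follows by differentiation.
  For (ii) and (iii), substitute $f(1-s) = G(s) - f(s)$ and note that $f$ is increasing with $f(\mu) = 0$.
  \qed
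\end{proof}

\section{An enumerable predictor}\label{sec:upper}

We prove theorem~\ref{th:predict}(a). Together with \eqref{eq:split}, it implies theorem~\ref{th:main}(a).

Every node of the binary tree holds a reserve.
When a program for $x$ is found, we withdraw from the reserve at~$x$.
This lowers the reserves of all prefixes and raises the predictions along~$x$.
The rules are chosen so that $q(x)$ controls the marginal cost of the withdrawal at the root.
(Defining prices as derivatives of a potential is familiar from automated market makers~\cite{Hanson}.)

\begin{proof}[of theorem~\ref{th:predict}(a)]
  Each string $y$ stores a pair $r \in T$, which consists of the current values of $q(0|y)$ and $q(1|y)$.
  It also stores the total amount $B(y)$ that was withdrawn at~$y$.
  Its {\em reserve} is $N(y) = A(y) - B(y)$, with $A(y)$ defined below.
  Initially, $r = (\mu,\mu)$, $B(y) = 0$ and $A(y) = 1$ for all~$y$.

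  A {\em withdrawal} at $x$ increases $B(x)$ continuously. It affects only the prefixes of~$x$.
  With $\nu(s) = \big((1-s)/(1-\mu)\big)^\alpha$, the rules for a node $y$ are as follows.
  \begin{itemize}[leftmargin=*, label=--]
    \item
      While $r_0 + r_1 < 1$, the node is {\em open}. We adjust $r$ so that $\nu(r_b) = N(yb)$ for both $b$, and set $A(y) = \Delta(r)/(2G(\mu))$.
    \item
      When $r_0+r_1$ reaches 1, the node is {\em closed}. From then on $r$ is fixed, and $A(y) = \min_b (Zr_b)^\alpha N(yb)$.
  \end{itemize}
  Since $Z^\alpha = 1/(2\mu^\alpha)$, we have $(Zr_b)^\alpha \nu(r_b) = G(r_b)/(2G(\mu))$.
  By lemma~\ref{lem:functions}(ii), the two formulas for $A(y)$ agree at the moment of closing.
  Thus all values change continuously, reserves never increase, and predictions never decrease.

  Define the {\em price} of $x$ as $\big(Z^{|x|} q(x)\big)^\alpha$. We need 2 observations.

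  \medskip
  \noindent
  {\em 1. During a withdrawal at $x$, the reserve $N(\Lambda)$ decreases at a rate that is at most the current price of~$x$.}

  For an open node $y$, lemma~\ref{lem:functions}(i) gives
  \[
    \frac{\partial A(y)}{\partial N(yb)} = \frac{\partial_b \Delta(r)}{2G(\mu)\,\nu'(r_b)} = \frac{r_b^\alpha}{2\mu^\alpha} = (Zr_b)^\alpha.
  \]
  For a closed node, the rate is $(Zr_b)^\alpha$ or 0. Multiply these rates along~$x$.

  \medskip
  \noindent
  {\em 2. If $N(\Lambda) > 0$, then $B(x) < 1$ for all $x$.}

  Suppose that $N(yb) \le 0$. Since $\nu$ is positive on $[\mu,1-\mu]$, the node $y$ is closed, and hence $N(y) \le 0$.
  Thus $N(\Lambda)>0$ implies that all reserves are positive, and then $B(x) < A(x) \le 1$.

  \medskip
  Now enumerate the halting programs $p$ of the optimal prefix-free machine.
  Let $x$ be the output of $p$, and let $w = 2^{-|p|-2}$.
  Run 2 searches in parallel, and follow the one that succeeds first.
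  \begin{itemize}[leftmargin=*, label=--]
    \item Verify that the price of $x$ exceeds $w$. In this case, do nothing.
    \item Find a rational amount whose withdrawal at $x$ brings the price into the interval $(w,2w)$. In this case, withdraw it.
  \end{itemize}
  We show by induction that some search succeeds and that the step lowers $N(\Lambda)$ by at most~$2w$.
  The numbers $2w$ over all programs sum to at most~$\frac 12$.
  Suppose that the amount 1 could be withdrawn while the price stays below~$2w$.
  Then $N(\Lambda) \ge \frac 12$ afterwards by observation 1, and this contradicts observation~2.
  Hence, if the price is at most $w$, the second search succeeds by continuity.
  Every amount that it can find is less than 1, and thus costs at most~$2w$.

  The searches are effective, because all values are computable reals and no exact test for closedness is needed.
  Indeed, after $N(yb)$ has decreased, the new value of $r_b$ is $\min\{1-r_{\bar b},\, \nu^{-1}(\max\{N(yb),0\})\}$, and for open and closed nodes alike,
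  \[
    A(y) = \frac{\Delta(r)}{2G(\mu)} - \max_b \, (Zr_b)^\alpha \big(\nu(r_b) - N(yb)\big).
  \]
  Thus the limits of the predictions form an enumerable predictor~$q$.
  It satisfies $(Z^{|x|}q(x))^\alpha \ge 2^{-\K(x)-2}$, which is the required bound.
  \qed
\end{proof}

\section{A random enumeration that is hard to predict}\label{sec:random}

Fix $m \ge 2$. A {\em run} is the following interaction between a proposer and an opponent.
In round $t = 1,2,\ldots$
\begin{itemize}[leftmargin=*, label=--]
  \item the proposer announces an $m$-bit string $x^t$ and a number $h_t \in (0,1)$,
  \item the opponent chooses a predictor $q^t$ with positive values, such that $q^t(b|y) \ge q^{t-1}(b|y)$ for all $b$ and $y$ if $t>1$,
  \item a fresh coin ends the run with probability $h_t$.
\end{itemize}
The opponent may use randomness and may know everything that happened before.
Let $\tau$ be the last round.
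The {\em weight} of round $t$ is $w_t = h_t \prod_{i<t} (1-h_i)$. The weights sum to at most~1.

In this section, all implicit constants depend only on~$\theta$.

\begin{proposition}\label{prop:random}
  There is a randomized proposer whose runs end with probability~1 and such that for every opponent,
  \[
    \Ex \big[\theta \ln w_\tau - \ln q^\tau(x^\tau)\big] \ge m \ln Z - O(\ln m).
  \]
\end{proposition}

\noindent
{\em The proposer.}
For $r \in T$ and a bit $d$, let
\[
  a_d(r) = G(r_d)/\Delta(r).
\]
By lemma~\ref{lem:functions}, we have $0 < a_d(r) \le 1$ and $a_0(r) + a_1(r) \ge 1$.
Hence, the distributions $\pi = (\pi_0,\pi_1)$ that satisfy $\pi_d \le a_d(r)$ for both $d$ form a nonempty segment $I(r)$.
Its endpoints are given by $\pi_0 = a_0(r)$ and by $\pi_1 = a_1(r)$.

Each string $y$ with $|y|<m$ has a {\em state}, which consists of a pair $r \in T$ and an {\em active bit}~$b$.
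The state determines the endpoint $\pi$ of $I(r)$ with $\pi_b = a_b(r)$.
Initially, $r = (\mu,\mu)$ and $b=0$, and thus $\pi = (\frac 12, \frac 12)$.

Let $\eta = \eta_0/m$ for a small constant $\eta_0>0$.
In each round, the proposer follows the active bits from the root and arrives at a string~$x$.
Let $h(x) = \eta$. For a proper prefix $y$ of $x$ with active bit $b$ and distribution $\pi$, let $h(y) = \pi_b \, h(yb)$.
The proposer announces $x$ and $h(\Lambda)$.

If the run continues, the states of the proper prefixes $y$ of $x$ are updated independently.
Write $h = h(y)$, and let $e_b$ be the distribution concentrated on~$b$.
\begin{enumerate}
  \item Define the distribution $\tilde \pi$ by $\pi = h e_b + (1-h) \tilde \pi$.
  \item If possible, increase $r_b$ to obtain a pair $r' \in T$ with $\Delta(r') = (1-h)\Delta(r)$.
    Otherwise, call the node {\em stuck} and let $r' = r$.
  \item The new pair is $r'$. Choose the new active bit at random, such that the new distribution has expectation~$\tilde \pi$.
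\end{enumerate}

\begin{lemma}\label{lem:segment}
  We have $\tilde \pi \in I(r')$, and thus step 3 is possible. If the node is stuck, then $1-r_0-r_1 = O(\eta)$.
\end{lemma}

\begin{proof}
  Note that $\tilde \pi_{\bar b} = (1-a_b(r))/(1-h)$. Suppose that the node is not stuck.
  Then $\tilde \pi_{\bar b} \le a_{\bar b}(r)/(1-h) = a_{\bar b}(r')$.
  By lemma~\ref{lem:functions}(ii), $\Delta(r) - G(r_b)$ decreases in $r_b$. Hence,
  \[
    \tilde \pi_{\bar b} = \frac{\Delta(r) - G(r_b)}{\Delta(r')} \ge \frac{\Delta(r') - G(r'_b)}{\Delta(r')} = 1 - a_b(r').
  \]
  Now suppose that the node is stuck.
  On $T$, the derivative $\partial_b \Delta$ is bounded away from 0. Thus $1-r_0-r_1 = O(h)$, and $h \le \eta$.
  By lemma~\ref{lem:functions}(ii), both $a_d(r)$ are $1-O(\eta)$.
  For small $\eta_0$, this gives $\tilde \pi_{\bar b} = O(\eta) \le a_{\bar b}(r)$. Also, $\tilde \pi_b \le \pi_b = a_b(r)$.
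  \qed
\end{proof}

\noindent
{\em The potential.} Let
\[
  \sigma_d(r) = \theta \ln a_d(r) - \ln r_d = \ln (1-r_d) - \theta \ln \Delta(r).
\]
For a distribution $\pi$, a pair $r \in T$ and a pair $q = (q_0,q_1)$ of predictions, let
\[
  \psi(\pi,r,q) = \sum_d \pi_d \, \sigma_d(r) + \sum_d \frac{a_d(r) - \pi_d}{1-r_d} \, (q_d - r_d).
\]
By lemma~\ref{lem:functions}(i), the fraction in the second sum equals the derivative $\partial_d$ of the first sum.
Thus $\psi$ is the linearization of the first sum at $r$, evaluated at~$q$.

\medskip
\noindent
{\em Remarks.}
\\-- $\psi$ is affine in $\pi$.
\\-- If $\pi \in I(r)$, then $\psi$ is non-decreasing in $q_0$ and $q_1$.
\\-- In the initial state, $\psi = -\theta \ln 2 - \ln \mu = \ln Z$ for all $q$.
\\-- For $r \in T$ and $q \in [0,1]^2$, the function $\psi$ and its first 2 derivatives are bounded.

\begin{lemma}\label{lem:local}
  There is a constant $c_0$ such that in each update, for all positive $q_0,q_1$ with $q_0+q_1 \le 1$,
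  \[
    \psi(\pi,r,q) \le h\, \big(\theta \ln \pi_b - \ln q_b + c_0\eta\big) + (1-h)\, \psi(\tilde \pi,r',q).
  \]
\end{lemma}

\begin{proof}
  Let $u = \sigma_b(r) + 1 - q_b/r_b$. Since $\pi_b = a_b(r)$, we have
  \[
    \theta \ln \pi_b - \ln q_b = \sigma_b(r) - \ln (q_b/r_b) \ge u.
  \]
  Since $\psi$ is affine in $\pi$, it suffices to prove that
  \begin{equation}\label{eq:local}
    hu + \psi(\pi,r',q) - \psi(\pi,r,q) - h\,\psi(e_b,r',q) \ge -O(\eta h).
  \end{equation}

  Suppose that the node is stuck. Then the left side is $h(u - \psi(e_b,r,q))$.
  If $r_0+r_1=1$, then $a_0 = a_1 = 1$ and
  \[
    \psi(e_b,r,q) = \sigma_b(r) + \frac{q_{\bar b} - r_{\bar b}}{r_b} \le \sigma_b(r) + \frac{r_b - q_b}{r_b} = u.
  \]
  In general, $r$ is within $O(\eta)$ of such a point by lemma~\ref{lem:segment}.
  Both $u$ and $\psi$ are Lipschitz in $r$, so \eqref{eq:local} follows.

  Suppose that the node is not stuck. Let $\lambda = \theta (1-r_b)/a_b(r)$.
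  Lemma~\ref{lem:functions}(i) states that $\lambda \, \partial_b \ln \Delta = -1$. Hence $r'_b - r_b = \lambda h + O(h^2)$, and the left side of \eqref{eq:local} equals
  \begin{equation}\label{eq:firstorder}
    h \, \big(u + \lambda \, \partial_b \psi(\pi,r,q) - \psi(e_b,r,q)\big) + O(h^2).
  \end{equation}
  From $\lambda \, \partial_b \ln \Delta = -1$ and $(\ln G)'(s) = \alpha/s - \alpha/(1-s)$, we obtain
  \[
    \lambda \, \partial_b a_{\bar b} = a_{\bar b}, \qquad \lambda \, \partial_b a_b = a_b - 1 + \frac{1-r_b}{r_b}.
  \]
  When we differentiate $\psi$ for fixed $\pi$, all terms without a derivative of $a_0$ or $a_1$ contain the factor $a_b - \pi_b = 0$. Therefore,
  \begin{align*}
    \lambda \, \partial_b \psi(\pi,r,q)
    &= \frac{a_{\bar b}}{1-r_{\bar b}} (q_{\bar b} - r_{\bar b}) + \frac{a_b - 1}{1-r_b} (q_b - r_b) + \frac{q_b - r_b}{r_b} \\
    &= \psi(e_b,r,q) - u.
  \end{align*}
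  Thus \eqref{eq:firstorder} is $O(h^2)$. Since $h \le \eta$, this proves~\eqref{eq:local}.
  \qed
\end{proof}

\begin{proof}[of proposition~\ref{prop:random}]
  Given the states and a predictor $q$, let $\Psi(y) = 0$ for $|y| = m$. For a shorter $y$ with pair $r$ and distribution $\pi$, let
  \[
    \Psi(y) = \psi\big(\pi,r,q(\cdot|y)\big) + \pi_0 \Psi(y0) + \pi_1 \Psi(y1).
  \]
  Initially, $\Psi(\Lambda) = m \ln Z$. A move of the opponent cannot decrease this value.

  Consider a round in which $x$ is announced and the opponent has chosen~$q$.
  For a prefix $y$ of $x$, let $\Gamma(y)$ be the sum of the terms $\theta \ln \pi_b - \ln q_b + c_0 \eta$ over the proper prefixes of $x$ that extend $y$ or are equal to it.
  Let $\Psi'$ denote the values after the update, for the same~$q$. We claim that
  \begin{equation}\label{eq:global}
    \Psi(y) \le h(y)\, \Gamma(y) + (1-h(y))\, \Ex \Psi'(y).
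  \end{equation}
  For $y=x$, both sides vanish. Assume \eqref{eq:global} for $yb$, and write $h = h(y)$.
  The update at $y$ is independent of the others, and $\psi$ is affine in~$\pi$. Thus
  \[
    \Ex \Psi'(y) = \psi\big(\tilde \pi,r',q(\cdot|y)\big) + \tilde \pi_b\, \Ex \Psi'(yb) + \tilde \pi_{\bar b} \Psi(y\bar b).
  \]
  Moreover, $(1-h) \tilde \pi_b = \pi_b (1-h(yb))$ and $(1-h)\tilde \pi_{\bar b} = \pi_{\bar b}$.
  Multiply \eqref{eq:global} for $yb$ by $\pi_b$, add the inequality of lemma~\ref{lem:local}, and add $\pi_{\bar b}\Psi(y \bar b)$ to both sides.
  This gives \eqref{eq:global} for~$y$.

  Consider the process that equals $\Psi(\Lambda)$ during the run, and equals the last value of $\Gamma(\Lambda)$ once the run has ended.
  By \eqref{eq:global}, it is a submartingale.
  For fixed $m$, the value $\Psi(\Lambda)$ is bounded, $\Gamma(\Lambda)$ is bounded from below, and $h(\Lambda)$ is bounded away from 0.
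  Hence the run ends with probability 1, and
  \[
    m \ln Z \le \Ex \big[\theta \ln (h_\tau/\eta) - \ln q^\tau(x^\tau)\big] + c_0 \eta m.
  \]

  It remains to replace $h_\tau$ by $w_\tau = h_\tau s_\tau$, where $s_t = \prod_{i<t}(1-h_i)$.
  The proposer ignores the opponent, so we may generate all $h_t$ in advance.
  Given these values, $\tau = t$ has probability $s_t - s_{t+1}$, and
  \[
    \sum_t (s_t - s_{t+1}) \ln s_t \ge \int_0^1 \ln s \, ds = -1.
  \]
  Thus $\Ex \ln s_\tau \ge -1$. Since $\eta = \eta_0/m$, the proposition follows.
  \qed
\end{proof}

\section{Proof of theorem~\ref{th:main}}\label{sec:main}

Part (a) was proven in section~\ref{sec:upper}.
For part (b) we use a game, as is common in this area~\cite{Bauwens,games}.

\begin{definition}
  The {\em request game} has parameters $k$, $\theta$, $n$ and an integer~$g$.
  In each move, Alice makes a request $(x,\kappa)$ with $|x| = n$ and $\kappa \in \mathbb N$.
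  The sum of $2^{-\kappa}$ over her requests must stay at most~1.
  Bob replies with $\ell_1, \ldots, \ell_k \in \mathbb N$ such that
  \[
    \ell_1 + \cdots + \ell_k \le \theta \kappa + g.
  \]
  For each $j$, there must be a single $j$-semimeasure $Q_j$ that satisfies $Q_j(x) \ge 2^{-\ell_j}$ for all requests and replies so far.
  Alice wins if Bob has no legal reply.
\end{definition}

\noindent
{\em Remarks.}
\begin{itemize}[leftmargin=*, label=--]
  \item
    If such a $Q_j$ exists, then there is a smallest one, and it only increases during the play.
    To compute it, propagate the demands $2^{-\ell_j}$ towards the root, using sums at the positions of $j$ and maxima elsewhere.
    Then give each string the value of its longest prefix that is empty or ends at a position of~$j$.
    In particular, legality is decidable.
  \item
    If Alice has no winning strategy, then Bob has a deterministic strategy that always replies: he avoids the positions from which she can win.
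    To refute such a strategy, we may let Alice play at random.
\end{itemize}

\begin{lemma}\label{lem:game}
  If Alice has a winning strategy, then some $n$-bit $x$ satisfies
  $\DC_k(x) \ge \theta \K(x) + g - O(\log (n+|g|))$, where the constant depends on $k$ and $\theta$.
\end{lemma}

\begin{proof}
  Bob has finitely many replies to each request.
  By K\H onig's lemma, a winning strategy is a finite tree, and so one can be found by search.
  Play it against the following Bob.
  On request $(x,\kappa)$, he enumerates the values $M_j(x)$ until he finds numbers $\ell_j$ with sum at most $\theta \kappa + g$ and $M_j(x) > 2^{-\ell_j}$ for all~$j$.

  His replies are legal, so there is a request $(x,\kappa)$ that he never answers.
  It satisfies $\sum_j \log (1/M_j(x)) \ge \theta \kappa + g - k$.
  The requests are enumerable given $n$ and $g$, and they satisfy Kraft's inequality.
  Hence $\K(x) \le \kappa + O(\log (n+|g|))$. Now apply proposition~\ref{prop:coding}.
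  \qed
\end{proof}

Speakers are stronger than predictors, because a ratio $Q_j(yb)/Q_j(y)$ can decrease when $Q_j(y)$ grows.
To remove this advantage, Alice performs many runs above the same~$y$.
If $Q_j(y)$ grows in many of them, then its values in the earlier runs are small relative to its final value.

\begin{proof}[of theorem~\ref{th:main}(b)]
  We may assume that $k$ is large: for the remaining $k$, choose $c$ large and take $x = 0^n$.
  We may also assume that $k$ divides $n$, since we can append fewer than $k$ zeros.
  Let
  \[
    \rho = \lceil 3 \log k \rceil, \qquad R = 2^\rho, \qquad m = k - \rho, \qquad \varepsilon = 1/k.
  \]
  We identify $i \in \{1, \ldots, R\}$ with a $\rho$-bit string.
  Until the last step, the implicit constants depend only on~$\theta$.

  Fix a deterministic strategy of Bob that always replies.
  Alice calls $\Play(\Lambda,1)$, where the procedure is defined as follows.

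  \medskip
  \noindent
  {\em Procedure $\Play(y,w)$.
  If $|y|=n$, request $(y, \lceil \log (1/w) \rceil)$.
  Otherwise, for $i = 1, \ldots, R$, perform a run of the proposer of proposition~\ref{prop:random} with fresh randomness.
  When it announces $z$ in a round of weight $w_t$, call $\Play(yiz,\, w w_t/R)$.
  After this call returns, toss the coin that may end the run.}

  \medskip
  \noindent
  The procedure ends with probability 1. By induction, its requests satisfy $\sum 2^{-\kappa} \le w$.

  At each moment, let $Q_j$ be the smallest $j$-semimeasure that satisfies Bob's replies, plus the uniform $j$-semimeasure.
  On strings of length at most $n$, its values lie in $[2^{-n},2]$, and they never decrease.

  In each call we {\em mark} one request. If $|y|=n$, it is the only request.
  Otherwise, choose $i$ uniformly at random, and take the marked request of the last call made by run~$i$.
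  If the marked request of $\Play(y,w)$ was made by $\Play(x^*,w^*)$, define the {\em score}
  \[
    S = \theta \ln \frac{w^*} w + \sum_{j=1}^k \ln \frac{Q_j(y) \textnormal{ at the end of } \Play(y,w)}{Q_j(x^*) \textnormal{ at the end of } \Play(x^*,w^*)}.
  \]
  Scores are bounded from above, so their expectations are defined.

  \medskip
  \noindent
  {\em Claim. Given everything that happened before the call,}
  \[
    \Ex S \ge \frac{n-|y|} k \, \big(k \ln Z - O(\ln k)\big).
  \]

  For $|y| = n$ we have $S=0$. Let $|y|<n$.
  Let $v_{j,i}$ be the value of $Q_j(y)$ after $i$ runs.
  Let $y_i$ be the string of the last call made by run $i$, let $w^{(i)}$ be the weight of that round, and let $V_{j,i}$ be the value of $Q_j(y_i)$ at the end of the run.
  If run $i$ is chosen, then $S = X_i + S_i$, where $S_i$ is the score of this last call and
  \[
    X_i = \theta \ln \frac{w^{(i)}} R + \sum_j \ln \frac{v_{j,R}}{V_{j,i}}.
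  \]
  The probability that a call is the last one of its run is fixed before the call starts, and the deciding coin is fresh.
  Thus the induction hypothesis also bounds $\Ex S_i$. It remains to prove that
  \begin{equation}\label{eq:block}
    \frac 1R \sum_i \Ex X_i \ge k \ln Z - O(\ln k).
  \end{equation}

  We define an opponent for run $i$.
  For $|z|<m$, the bit after $yiz$ belongs to speaker $j = \rho + |z| + 1$, and this is his first position after~$y$. Hence
  \[
    Q_j(yiz0) + Q_j(yiz1) \le Q_j(y).
  \]
  Let
  \[
    q(b|z) = \varepsilon + (1-3\varepsilon) \, \frac{Q_j(yizb)}{v_{j,i-1}},
  \]
  where $Q_j$ is evaluated at the latest moment so far at which $Q_j(y) \le (1+\varepsilon) v_{j,i-1}$.
  These values never decrease, and $q(0|z) + q(1|z) \le 2\varepsilon + (1-3\varepsilon)(1+\varepsilon) \le 1$.
  For $j > \rho$, let $q_{j,i}$ be the prediction for the last bit of speaker $j$ in $y_i$, at the end of the run.
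  By proposition~\ref{prop:random},
  \begin{equation}\label{eq:run}
    \Ex \Big[\theta \ln w^{(i)} - \sum_{j>\rho} \ln q_{j,i}\Big] \ge m \ln Z - O(\ln k).
  \end{equation}

  Fix $j>\rho$, and let $F_i = q_{j,i}\, v_{j,R}/V_{j,i}$.
  Call run $i$ {\em calm} if $v_{j,i} \le (1+\varepsilon)v_{j,i-1}$.
  In a calm run, $q_{j,i} \ge (1-3\varepsilon) V_{j,i}/v_{j,i-1}$, and so $F_i \ge 1-3\varepsilon$.
  In every run, $V_{j,i} \le v_{j,i}$, and so
  \[
    F_i \ge \varepsilon\, v_{j,R}/v_{j,i} \ge \varepsilon.
  \]
  Let $L = \lceil \ln k/\ln (1+\varepsilon) \rceil = O(k \ln k)$.
  If at least $L$ runs after run $i$ are not calm, then the last display gives $F_i \ge 1$.
  Hence $F_i \ge 1-3\varepsilon$ for all but at most $L$ runs, and
  \[
    \frac 1R \sum_i \ln F_i \ge \ln (1-3\varepsilon) - \frac{L \ln k} R \ge -O(1/k).
  \]
  Thus on average over $i$, the term $\ln (v_{j,R}/V_{j,i})$ is at least $-\ln q_{j,i} - O(1/k)$.
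  For $j \le \rho$, this term is non-negative.
  Since $\ln R$ and $k-m$ are $O(\ln k)$, inequality \eqref{eq:run} implies \eqref{eq:block}. The claim is proven.

  \medskip
  Consider the marked request of $\Play(\Lambda,1)$.
  Bob's reply satisfies $Q_j(x^*) \ge 2^{-\ell_j}$ and $\sum_j \ell_j \le \theta (\log (1/w^*) + 1) + g$. Also, $Q_j(\Lambda) \le 2$.
  Hence $S \le (g + k + \theta) \ln 2$, and the claim gives a constant $c$ with
  \[
    g \ge \Big(\gamma(\theta) - \frac{c \log k} k\Big) n - k - \theta.
  \]
  So Alice has a winning strategy for every smaller $g$. Lemma~\ref{lem:game} finishes the proof.
  \qed
\end{proof}

\section{Proof of theorem~\ref{th:predict}(b) and corollary~\ref{cor:threshold}}

Lemma~\ref{lem:game} and inequality \eqref{eq:split} remain valid if a string $z$ is added as a condition everywhere, with constants that do not depend on~$z$.
Write $q(x|z) = \prod_i q(x_i|zx_{<i})$.
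Thus for all $\theta$, $k \ge 2$, $n \ge 2$ and $z$, there is an $n$-bit $x$ such that every enumerable predictor $q$ satisfies
\begin{equation}\label{eq:conditional}
  \log \frac 1 {q(x|z)} \ge \theta \K(x|z) + \gamma(\theta) n - \frac{c_\theta \log k} k \, n - c_{\theta,k,q} \log n.
\end{equation}

Let $\theta_1, \theta_2, \ldots$ be positive rationals, and list the countably many enumerable predictors.
Choose numbers $k_s$ and $n_1 < n_2 < \cdots$ with the following property.
For the parameters $\theta_s,k_s$, for all $n \ge n_s$ and for the first $s$ predictors, the 2 error terms in \eqref{eq:conditional} sum to at most $n\theta_s/s$.

Let $\omega$ be a concatenation of blocks of lengths $n_1, n_1+1, n_1+2, \ldots$
For $n_s \le n < n_{s+1}$, the block of length $n$ is the string $x$ of \eqref{eq:conditional} for $\theta_s$ and $k_s$, where $z$ is the concatenation of the earlier blocks.
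A prefix of length $N$ consists of $O(\sqrt N)$ blocks and $O(\sqrt N)$ further bits.
Its loss is at least the sum of the losses on these blocks.
Its prefix complexity is at most the sum of their values $\K(x|z)$, plus $O(\sqrt N)$.

For theorem~\ref{th:predict}(b), take $\theta_s = \theta$ for all $s$ and sum \eqref{eq:conditional} over the blocks.

For the corollary, we expand $\gamma(\theta)$ near 0. The equation $2f(\frac 12) = G(\frac 12)$ reads
\[
  \int_\mu^{1/2} \big(4t(1-t)\big)^{1/\theta} \, \frac{dt} t = \frac \theta 2.
\]
For $|t-\frac 12| \le \theta$, the integrand is $2 + O(\theta)$. Hence $\mu = \frac 12 - \frac \theta 4 + O(\theta^2)$, and
\[
  \gamma(\theta) = 1 - \delta \theta + O(\theta^2).
\]
The first statement of the corollary now follows from theorem~\ref{th:predict}(a) with a small~$\theta$.

For the second, take $\theta_s = 1/s$.
By \eqref{eq:conditional}, every enumerable predictor has loss at least $n - o(n)$ on the block of length~$n$.
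For the constant predictor $\frac 12$, the same inequality gives
\[
  \K(x|z) \le \Big(\frac{1-\gamma(\theta_s)}{\theta_s} + \frac 1s\Big) n = (\delta + o(1))\, n.
\]
Thus every enumerable predictor has loss at least $N-o(N)$ on $\omega_{\le N}$, and $\limsup \K(\omega_{\le N})/N \le \delta$.
By the first statement, the $\liminf$ is at least~$\delta$. This proves the corollary.

\section{Proof of theorem~\ref{th:two}}

Alice evaluates a random game tree from left to right, and requests the leaves that she visits.
We use the golden ratio distribution on game trees, which was studied by Pearl~\cite{Pearl}.

Let $\varphi = (\sqrt 5-1)/2$, thus $\varphi^2 = 1-\varphi$.
Label the $n$-bit strings independently, by 1 with probability $\varphi$ and by 0 otherwise.
A shorter string gets label 0 if both its children have label 1, and label 1 otherwise.
Then each label equals 1 with probability~$\varphi$.
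Think of label 1 at $y$ as a win for the speaker of position $|y|+1$.

An $n$-bit $x$ is {\em visited} if $y0$ has label 1 whenever $y1$ is a prefix of~$x$.
Let $z_j(x)$ be the number of zeros of $x$ at the positions of speaker $j$, and let
\[
  w(x) = \frac{\varphi^{z_1(x) + z_2(x)}}{6\,(2\varphi)^n}.
\]
Consider the request game with $k=2$ and $\theta=1$, and fix a deterministic strategy of Bob that always replies.
Alice requests $(x,\lceil \log (1/w(x)) \rceil)$ for the visited $x$ in lexicographic order.
She stops before the sum of the values $w(x)$ would exceed~1.
Whether $x$ is requested, and Bob's reply to it, depend only on the labels of the leaves to the left of~$x$.

\medskip
\noindent
{\em The requested weight.}
Let $W_n$ be the sum of $6w(x)$ over all visited~$x$. Then $W_0=1$ and
\[
  W_n = \frac{\varphi W' + JW''}{2\varphi},
\]
where $W'$ and $W''$ are the corresponding sums in the 2 subtrees, and $J$ is the label of the string~$0$.
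Note that $W''$ is independent of $(W',J)$. By induction, $\Ex W_n = 1$ and
\[
  \Ex W_n^2 \le \frac{(\varphi^2 + \varphi)\, \Ex W_{n-1}^2 + 2\varphi}{4\varphi^2} \le \frac{3+2\varphi}{4\varphi^2} \le 3.
\]
Thus the event $W_n>6$ contributes at most $\frac 12$ to $\Ex W_n$. Outside this event, all visited strings are requested. Hence
\begin{equation}\label{eq:weight}
  \Ex \sum_{x \textnormal{ requested}} w(x) \ge \frac 1 {12}.
\end{equation}

\noindent
{\em The constraints on Bob.}
If speaker $j$ wins at the root, let $Y_j$ be empty.
Otherwise, let $Y_j$ be the set of leaves that are reached when $j$ moves arbitrarily and the other speaker always moves to the leftmost child with label~0.
Any 2 strings in $Y_j$ first differ at a position of $j$.
Hence $\sum_{x \in Y_j} Q(x) \le 1$ for every $j$-semimeasure~$Q$.

By induction from the leaf to the root, a visited $x$ belongs to $Y_j$ if and only if
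\begin{itemize}[leftmargin=*, label=--]
  \item the label of $x$ is a loss for $j$, and
  \item $y1$ has label 1 for each prefix $y0$ of $x$ that ends at a position of $j$.
\end{itemize}
These conditions are independent of the leaves to the left of~$x$.
Their probability is $p_j(x) = c_j \varphi^{z_j(x)}$, where $\{c_1,c_2\} = \{\varphi, \varphi^2\}$.
Since $6\varphi^3 \ge 1$, we have $p_1(x)p_2(x) \ge (2\varphi)^n w(x)$.
Bob's reply to $x$ satisfies $2^{-\ell_1-\ell_2} \ge 2^{-g-1} w(x)$.
By the inequality of arithmetic and geometric means and by \eqref{eq:weight},
\[
  2 \ge \Ex \sum_{x \textnormal{ requested}} \big(p_1(x) 2^{-\ell_1} + p_2(x) 2^{-\ell_2}\big)
  \ge \frac 2 {12} \sqrt{(2\varphi)^n \, 2^{-g-1}}.
\]
Thus $g \ge n \log (2\varphi) - 9$, and Alice has a winning strategy for every smaller~$g$.
Since $2\varphi = \sqrt 5 - 1$, theorem~\ref{th:two} follows from lemma~\ref{lem:game}.

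\end{document}
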